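# The Price of an Access Structure in Secure Source Coding of Vector Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a $k$-dimensional Gaussian source and $L\ge3$ users, each with a scalar, jointly Gaussian observation. A public message must allow every authorized set of users to reconstruct the source while leaking as little as possible to the other sets. For $k=1$, ZivariFard and Chou proved that one authorized set and one unauthorized set determine the optimal leakage. We determine how far this pairwise reduction extends to $k\ge2$ at low distortion. We compare the optimal secrecy gain, i.e., the rate-distortion function minus the least leakage, with the gain of the worst pair. Up to additive constants, the largest factor between them is exactly $\binom{L}{\lfloor L/2\rfloor}-1$, already in dimension two. If the users' noises are independent, it is exactly $\max_{j<k}\binom{L-1}{j}$. For independent noises and a threshold $t$ with $2\le t\le k$ and $L\ge2t(t-1)$, it is exactly $\binom{L-t}{t-1}$. In each case the guaranteed gain is attained with a storage rate within $k/2$ bits of the minimum.

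## I. Introduction

In secret sharing [1], an access structure specifies which coalitions may recover the data. ZivariFard and Chou [2] brought access structures to lossy source coding, in a model where the encoder writes to a public database and each user holds side information. They found the rate-leakage region of a scalar Gaussian source and left vector sources open.

### A. Problem overview

The region in [2] depends only on the least informed authorized set and the best informed unauthorized set. Hence, for a scalar source, serving all coalitions at once costs no more than serving the worst pair. For any source, the worst pair gives an outer bound, which we call the *pairwise bound*. If it stayed tight for vector sources, even approximately, the open problem would reduce to one decoder and one eavesdropper.

We quantify its failure when the distortion is below the estimation error of all the users together, in every direction. An authorized set must then learn at least $R_0$ bits per sample, where $R_0$ is the rate-distortion function. Write the least leakage as $R_0-G$ and the pairwise bound on it as $R_0-\Gamma$, so that $G\le\Gamma$. We prove
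$$G\ge \Gamma/\lambda-2k,$$
and we construct sources with $\Gamma\to\infty$ and $G\le\Gamma/\lambda+O(1)$, for the following values of $\lambda$.

| Sources and access structures ($L\ge3$) | $\lambda$ |
|---|---|
| $k=1$ (proved in [2], where $G=\Gamma$) | $1$ |
| $k\ge2$, arbitrary noise correlation | $\binom{L}{\lfloor L/2\rfloor}-1$ |
| $k\ge2$, independent noises | $\max_{j<k}\binom{L-1}{j}$ |
| independent noises, threshold $t$, $2\le t\le k$, $L\ge2t(t-1)$ | $\binom{L-t}{t-1}$ |

### B. Novelties and main challenges

The converse must cover nonlinear codes of every block length. It has two ingredients.

- We give each unauthorized set a projection of the source, with slopes that cluster at widely separated scales. The uncertainties of these sets then occupy different digits of the source, so they add up. One authorized set must resolve their sum.
- We generate exponentially many such projections from $L$ scalar observations, namely noisy values of a polynomial at the points $K,K^2,K^3,\dots$.

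The achievability must match these examples exactly.

- We mask the source with one random codeword per maximal unauthorized set. Each authorized set removes the masks by multiple-access decoding.
- For independent noises and large $\Gamma$, we show that each maximal unauthorized set is determined by fewer than $k$ of its members. A determinant inequality then replaces $L$ by $L-1$ in the resulting binomial coefficient.

### C. Related works

For one decoder and one eavesdropper, Villard and Piantanida [3] characterized the region of discrete sources. Ekrem and Ulukus [4] bounded the region of vector Gaussian sources and found the least leakage at unconstrained rate. Scalar Gaussian sources with access structures are treated in [2] and, for secret sharing, in [5].

The closest results on the pairwise bound concern compound wiretap channels [6]. Schaefer and Loyka [7] proved a saddle point for a known receiver when one eavesdropper dominates the others. Khisti [8] showed that the bound can be loose. With $M\ge2$ antennas, fixed generic gains, and at least $M$ receivers and $M$ eavesdroppers, the secure degrees of freedom lie between $1-1/M$ and $1-1/(M^2-M+1)$, against a pairwise value of $1$. The factor there is at most two. We know of no earlier determination of the worst-case factor in the model of [2].

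Several of our tools are borrowed. The examples are noisy real versions of Shamir's scheme [1]. One random piece per maximal unauthorized set is the idea of Ito, Saito and Nishizeki [9], and additive masks resemble artificial noise [10]. Submodularity is the usual tool for secret sharing converses [11]. Selecting a basis of maximal volume is also classical, see, e.g., [12].

### D. Paper Organization

Sections II and III contain the notation and the model. Section IV states the results, Section V proves the converses, and Section VI concludes. The appendices prove achievability.

## II. Notation

Logarithms are binary, and $[a:b]\triangleq\{a,\dots,b\}$. The positive semidefinite order is $\preceq$. For jointly Gaussian variables, $\operatorname{sd}(u|Z)$ is the conditional standard deviation. In Section V, a parameter $K$ tends to infinity. There, $f\lesssim g$ means $f=O(g)$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Implied constants depend only on $k$ and $L$.

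## III. Problem Statement

Let $\mathcal L\triangleq[1:L]$. The source $X\in\mathbb R^k$ and the scalars $(Y_i)_{i\in\mathcal L}$ are zero-mean and jointly Gaussian, with a non-singular covariance matrix. Thus
$$Y_i=h_i^\intercal X+N_i,$$
where the noise vector is independent of $X$. If the $N_i$ are mutually independent, we speak of *independent noises* and scale them to unit variance. For $S\subseteq\mathcal L$, let $Y_S\triangleq(Y_i)_{i\in S}$ and $\Sigma_S\triangleq\operatorname{Cov}(X|Y_S)$.

An access structure $\mathbb A$ is a family of subsets of $\mathcal L$ that is closed under supersets, contains $\mathcal L$, and does not contain $\emptyset$. The unauthorized sets form $\mathbb B\triangleq2^{\mathcal L}\setminus\mathbb A$, and the maximal ones form $\mathbb B^*$. An *instance* is a source together with an access structure.

**Definition 1.** A code of rate $R$ maps $n$ i.i.d. samples $X^n$ to a message $M$ of at most $nR$ bits. Each $A\in\mathbb A$ computes an estimate $\hat X_A^n$ from $(M,Y_A^n)$. The achievable pairs $(R,\Delta)$ are the closure of those for which a sequence of codes satisfies, for all $A\in\mathbb A$ and $B\in\mathbb B$,
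$$\limsup_n\frac{\mathbb E\|X^n-\hat X_A^n\|^2}{nk}\le D,\qquad \limsup_n\frac{I(X^n;M,Y_B^n)}{n}\le\Delta .$$

Throughout, we assume *low distortion*:
$$0\prec D\,\mathbf I\preceq\Sigma_{\mathcal L}.\tag{1}$$
Define
$$R_0\triangleq\tfrac12\log\det(\Sigma_\emptyset/D),\qquad R_1\triangleq R_0-\min_{A\in\mathbb A}I(X;Y_A).$$
Every achievable pair has $R\ge R_1$, as shown in Section V-A.

**Definition 2.** The *secrecy gain* $G$ is $R_0$ minus the least $\Delta$ achievable at any rate. Let $G(A,B)$ be the same quantity when only the distortion at $A$ and the leakage at $B$ are constrained. The *pairwise gain* is
$$\Gamma\triangleq\min_{A\in\mathbb A,\,B\in\mathbb B}G(A,B).$$

Since $\Gamma$ is defined operationally, no converse that treats the pairs separately can prove more than $G\le\Gamma$.

**Definition 3.** A class of instances with fixed $k$ and $L$ has *loss factor* $\lambda$ if both of the following hold.

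- *Achievability:* for every instance in the class and every $D$ satisfying (1), the pair
$$\big(R_1+k/2,\ \ R_0-\Gamma/\lambda+2k\big)\tag{2}$$
is achievable. In particular, $G\ge\Gamma/\lambda-2k$.
- *Converse:* along some sequence of instances in the class, $\Gamma\to\infty$ and $G\le\Gamma/\lambda+O(1)$, uniformly over $D$ satisfying (1).

At most one number $\lambda$ has both properties.

## IV. Main Results

### A. Results for General Access Structures

**Theorem 1.** *Let $k\ge2$ and $L\ge3$. The class of all instances has loss factor*
$$\lambda=\binom{L}{\lfloor L/2\rfloor}-1 .$$

**Theorem 2.** *Let $k\ge2$ and $L\ge3$. The class of instances with independent noises has loss factor*
$$\lambda=\max_{0\le j<k}\binom{L-1}{j}.$$

**Remark 1 (Comparison with [2]).** For $k=1$, [2, Theorem 1] gives $G=\Gamma$, and the formula of Theorem 2 gives $\lambda=1$. For every $k\ge2$ and $L\ge3$, both formulas are at least $2$. The pairwise bound then misses the optimal leakage by an unbounded number of bits.

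**Example 1.** Let $L=10$. With independent noises, the factor is $9$, $36$ and $84$ for $k=2,3,4$, and $126$ for $k\ge5$. With correlated noises it is $251$ for every $k\ge2$.

### B. Results for Threshold Access Structures

Let $\mathbb A_t\triangleq\{A\subseteq\mathcal L:|A|\ge t\}$.

**Theorem 3.** *Let $2\le t\le k$ and $L\ge2t(t-1)$. The class of instances with independent noises and access structure $\mathbb A_t$ has loss factor*
$$\lambda=\binom{L-t}{t-1}.$$

For instance, the two-out-of-$L$ structure in dimension two has factor $L-2$ for $L\ge4$.

## V. Converse Proofs of Theorems 1–3

Section V-A collects general bounds. Section V-B gives conditions under which the uncertainties of unauthorized sets add up. Sections V-C to V-E construct sources that meet them.

### A. General Bounds

Fix a sequence of codes as in Definition 1. For an observation $Z$ jointly Gaussian with $X$ and sampled i.i.d. with it, let
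$$F(Z)\triangleq\tfrac1nI(X^n;M,Z^n).$$
Given $X^n$, the message is independent of all observations. The chain rule therefore gives
$$F(Z)\le F(Z,Z')\le F(Z)+I(X;Z'|Z).\tag{3}$$
If $Z'$ and $Z''$ are independent given $(X,Z)$, then
$$F(Z)+F(Z,Z',Z'')\le F(Z,Z')+F(Z,Z''),\tag{4}$$
because the two sides differ by $\frac1nI(Z'^n;Z''^n|M,Z^n)$. The maximum entropy bound on the reconstruction error, and the leakage constraint, give
$$F(Y_A)\ge R_0-o(1),\qquad F(Y_B)\le\Delta+o(1)\tag{5}$$
for $A\in\mathbb A$ and $B\in\mathbb B$. Since $R\ge F(Y_A)-I(X;Y_A)$, we obtain $R\ge R_1$.

For $S\subseteq\mathcal L$ and a family $\mathbb T$ of subsets of $\mathcal L$, define
$$\varphi_S(\mathbb T)\triangleq\frac12\log\frac{\det\big(\Sigma_S+\sum_{B\in\mathbb T}\Sigma_B\big)}{\det\Sigma_S}.$$
This quantity increases with $\mathbb T$, and $\varphi_B(\{B\})=k/2$.

**Lemma 1.** *For $A\in\mathbb A$ and $B\in\mathbb B$,*
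$$\Gamma\le\min\{I(X;Y_A|Y_B),\ \varphi_A(\{B\})\}.\tag{6}$$
*For every nonzero linear functional $u$ of $X$,*
$$G(A,B)\ge\log\frac{\operatorname{sd}(u|Y_B)}{\operatorname{sd}(u|Y_A)}-\frac{3k}2.\tag{7}$$

*Proof.* By (3) and (5), $G(A,B)\le I(X;Y_A|Y_B)$. The value $G(A,B)$ does not change if $Y_A$ and $Y_B$ are coupled to be independent given $X$. Under this coupling the bound becomes
$$\tfrac12\log\det\big(\mathbf I+\Sigma_B(\Sigma_A^{-1}-\Sigma_\emptyset^{-1})\big)\le\varphi_A(\{B\}).$$

Lemma 4 in Appendix A, with one decoder and one mask, gives $G(A,B)\ge\varphi_A(\{B\})-3k/2$. The largest eigenvalue of $\Sigma_A^{-1}\Sigma_B$ is at least $\operatorname{Var}(u|Y_B)/\operatorname{Var}(u|Y_A)$, which proves (7). ∎

### B. An Outer Bound for Clustered Projections

A *probe* is a linear functional of $X$ plus a standard Gaussian noise independent of everything else.

**Lemma 2.** *Consider instances indexed by $K\to\infty$ with a common access structure. Suppose that we are given*

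- *linear functionals $u,y$ of $X$ with $\operatorname{Var}(u)=1$;*
- *a set $A_0\in\mathbb A$ and a nonempty family $\mathbb F\subseteq\mathbb B$ with distinct real slopes $(s_B)_{B\in\mathbb F}$;*
- *a vector $Z_0$ of probes, possibly empty.*

*Let $P$ be $Ku$ plus an independent Gaussian noise of variance $2$. Assume the following.*

*(C1) Among any three slopes, the smallest distance is $O(1/K)$ times the largest.*

*(C2) $\operatorname{sd}(y+s_Bu\,|\,Y_B)\lesssim|s_B-s_{B'}|/K$ for all distinct $B,B'\in\mathbb F$.*

*(C3) $I(X;Y_{A_0}|Z_0,P)\lesssim1$, and $I(X;Z_0|Y_B)\lesssim1$ for all $B\in\mathbb F$.*

*Then $G\le(\log K)/|\mathbb F|+O(1)$.*

*Proof.* We split $\mathbb F$ recursively into singletons. To each part $\mathbb T$ we attach a vector of probes $Z(\mathbb T)$, starting from $Z(\mathbb F)\triangleq Z_0$.

Let $|\mathbb T|\ge2$. Let $s^-$ and $s^+$ be the smallest and largest slopes in $\mathbb T$, and let $\delta\triangleq s^+-s^-$. By (C1), for large $K$, every slope in $\mathbb T$ is within $O(\delta/K)$ of exactly one of them. This splits $\mathbb T$ into nonempty parts $\mathbb T^-$ and $\mathbb T^+$. With fresh standard noises $\nu^\pm$, define
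$$P^\pm\triangleq\frac K\delta(y+s^\pm u)+\nu^\pm,\qquad Z(\mathbb T^\pm)\triangleq\big(Z(\mathbb T),P^\pm\big).$$

Let $g\triangleq R_0-F$, and take $n$ large. By (3), (5) and (C3), $g(Z_0,P)\le O(1)$. The difference $P^+-P^-$ has the same joint law with $(X,Z_0)$ as $P$. Hence $g(Z(\mathbb T),P^-,P^+)\le O(1)$, and (4) yields
$$g\big(Z(\mathbb T^-)\big)+g\big(Z(\mathbb T^+)\big)\le g\big(Z(\mathbb T)\big)+O(1).$$
Summing over the $|\mathbb F|-1$ splits gives
$$\sum_{B\in\mathbb F}g\big(Z(\{B\})\big)\le g(Z_0)+O(1)\le\log K+O(1).\tag{8}$$
The last step uses $g(Z_0)\le g(Z_0,P)+I(X;P|Z_0)$ and $I(X;P|Z_0)\le\frac12\log(1+K^2/2)$.

Next, for $B\in\mathbb T^\pm$, write
$$P^\pm=\frac K\delta(y+s_Bu)+\frac K\delta(s^\pm-s_B)u+\nu^\pm .$$
Given $Y_B$, the first term has bounded variance, by (C2) applied to another member $B'$ of $\mathbb T$. The coefficient of $u$ in the second term is bounded. Thus every probe added to $Z_0$ on the way to $\{B\}$ has bounded variance given $Y_B$.

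Together with (C3), this gives $I(X;Z(\{B\})|Y_B)\lesssim1$. By (3) and (5),
$$g\big(Z(\{B\})\big)\ge R_0-\Delta-O(1).$$
Substituting in (8) proves the lemma. ∎

### C. Polynomials at Geometric Points

For distinct nonempty sets $S,S'\subseteq\mathcal L$, define
$$r_S\triangleq\sum_{i\in S}K^i,\qquad e(S)\triangleq\sum_{i\in S}i-\min S,\qquad d(S,S')\triangleq\max(S\triangle S').$$
Then
$$|r_S-r_{S'}|\asymp K^{d(S,S')}.\tag{9}$$
The numbers $r_S$ satisfy (C1). Indeed, given three sets, let $d$ be the largest element on which they do not all agree. The largest distance has order $K^d$. Two of the sets agree on $d$, and their distance is $O(K^{d-1})$.

For a polynomial $p(z)=\sum_{j=0}^wp_jz^j$, the standard divided difference identities read
$$\sum_{i\in S}\frac{p(K^i)}{\prod_{l\in S\setminus\{i\}}(K^i-K^l)}=\begin{cases}p_{w-1}+r_Sp_w,&|S|=w,\\ p_w,&|S|=w+1.\end{cases}\tag{10}$$
The coefficient vector on the left has norm $\asymp K^{-e(S)}$. This holds because $\sum_{l\in S\setminus\{i\}}\max(i,l)\ge e(S)$, with equality for $i=\min S$.

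Both constructions use an access structure of the form
$$\mathbb A=\{A: A\supseteq A_0\ \text{ or }\ |A|>w\}.\tag{11}$$
In both, all maximal unauthorized sets have size $w$.

### D. When the Noises Are Independent

Let $1\le w<k$ and $a\in\{1,w+1\}$, with $L-a\ge w$. Let $X=(X_0,\dots,X_{k-1})$ be standard Gaussian, let $\Lambda\triangleq K^{L+1}$, and set
$$p(z)\triangleq\sum_{j=0}^w\Lambda^{w-j}X_jz^j .$$
With independent standard noises, the users observe
$$Y_i=p(K^i)+N_i,\qquad i\in[1:L-a],$$
$$Y_{L-a+q}=K\Lambda^{-w}p(q\Lambda)+N_{L-a+q}=K\sum_{j=0}^wq^jX_j+N_{L-a+q},\qquad q\in[1:a].$$
In (11), let $A_0$ consist of the last $a$ users. We apply Lemma 2 with $\mathbb F$ the family of $w$-subsets of $[1:L-a]$, and with
$$u=p_w=X_w,\qquad y=p_{w-1},\qquad s_B=r_B.$$
The vector $Z_0$ consists of probes of $KX_0,\dots,KX_{w-1}$.

*Conditions (C1) and (C2).* The first was checked in Section V-C. The second holds because $\operatorname{sd}(y+s_Bu|Y_B)\lesssim1$ by (10), while $|s_B-s_{B'}|\gtrsim K$ by (9).

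*Condition (C3).* Up to a noise of bounded variance, each entry of $Y_{A_0}$ is a linear combination of $P$ and the entries of $Z_0$. Hence $I(X;Y_{A_0}|Z_0,P)\lesssim1$.

For $B\in\mathbb F$, the polynomial $p$ is $X_w\prod_{i\in B}(z-K^i)$ plus the Lagrange interpolant of the values $p(K^i)$, $i\in B$. The coefficient of $z^j$ in this product, and in each Lagrange basis polynomial, is $O(K^{L(w-j)})$. So for $j<w$,
$$\operatorname{sd}(KX_j|Y_B)\lesssim K\Lambda^{j-w}K^{L(w-j)}\le1,$$
which gives $I(X;Z_0|Y_B)\lesssim1$.

*The pairwise gain.* Let $A\in\mathbb A$, $B\in\mathbb B^*$ and $i\in A\setminus B$. Denote the evaluation point of user $l$ by $z_l$. Let $v\in\mathbb R^k$ be the value of $X$ for which $p(z)=\prod_{l\in B}(z-z_l)$, with the unused coordinates set to zero. All points are $O(\Lambda)$, so $\|v\|\lesssim1$.

Since $h_l^\intercal v=0$ for $l\in B$, the variable $v^\intercal X$ is independent of $Y_B$. Therefore
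$$\operatorname{sd}(h_i^\intercal X|Y_B)\ge|h_i^\intercal v|/\|v\|\gtrsim K.$$
For the last step, each factor $|z_i-z_l|$ is $\gtrsim K$ if $i\notin A_0$ and $\gtrsim\Lambda$ if $i\in A_0$. Also $\operatorname{sd}(h_i^\intercal X|Y_A)\le1$, so (7) gives $\Gamma\ge\log K-O(1)$. By Lemma 2,
$$G\le\Gamma\Big/\binom{L-a}{w}+O(1).$$

The choice $a=1$ and $w=\min\{k-1,\lfloor(L-1)/2\rfloor\}$ proves the converse of Theorem 2. The choice $a=w+1=t$ turns (11) into $\mathbb A_t$ and proves the converse of Theorem 3.

### E. When the Noises Are Correlated

We now move all but two coefficients of the polynomial into the noise. Let $w\triangleq\lceil L/2\rceil\ge2$, and let $A_0\triangleq[1:w]$ in (11). Let $\mathbb F=\mathbb B^*$ be the family of all other $w$-sets, so that $|\mathbb F|=\binom L{\lfloor L/2\rfloor}-1$.

Write $r_0\triangleq r_{A_0}$, $e_0\triangleq e(A_0)$ and $\kappa\triangleq K^{1-e_0}$. Every $w$-set $S$ has $e(S)\ge e_0$. Let $X$ be standard Gaussian, with first two coordinates $u$ and $y$. Define
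$$p(z)\triangleq\kappa yz^w+\kappa(u-r_0y)z^{w-1}+\tau\sum_{j=0}^{w-2}\zeta_jz^j,\qquad Y_i\triangleq p(K^i)+\nu_i,$$
where the $\zeta_j$ and $\nu_i$ are independent standard Gaussians, independent of $X$.

Let $T_S$ be the left side of (10) with $Y_i$ in place of $p(K^i)$. Up to a noise independent of $X$ with standard deviation $\asymp K^{-e(S)}$,
$$T_S=\begin{cases}\kappa\big(u+(r_S-r_0)y\big),&|S|=w,\\ \kappa y,&|S|=w+1.\end{cases}\tag{12}$$

For $|S|=w$, the noise of $Y_S$ has covariance $\mathbf I+\tau^2VV^\intercal$, where $V$ is a $w\times(w-1)$ Vandermonde matrix. As $\tau\to\infty$, its inverse tends to the orthogonal projector onto $\ker V^\intercal$. This line is spanned by the coefficient vector of $T_S$, so $\Sigma_S\to\operatorname{Cov}(X|T_S)$. We fix $\tau=\tau(K)$ so large that
$$\Sigma_S\succeq\tfrac12\operatorname{Cov}(X|T_S)\quad\text{for all $w$-sets }S.\tag{13}$$

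We apply Lemma 2 with $Z_0$ empty and $s_B\triangleq1/(r_B-r_0)$. Let $B,B'\in\mathbb F$ be distinct, with largest elements $\mu,\mu'$. Since $\mu,\mu'>w$, (9) gives
$$s_B\asymp K^{-\mu},\qquad|s_B-s_{B'}|\asymp K^{d(B,B')-\mu-\mu'}.\tag{14}$$

*Condition (C1).* Take three sets with largest elements $\mu_1\le\mu_2\le\mu_3$. If $\mu_1=\mu_3$, the condition is inherited from the numbers $r_B$. Otherwise the largest distance has order $K^{-\mu_1}$. A distance $O(K^{-\mu_1-1})$ then occurs between the first two sets if $\mu_1=\mu_2$, and between the last two if $\mu_1<\mu_2$.

*Condition (C2).* By (12),
$$\operatorname{sd}(y+s_Bu|Y_B)\lesssim K^{e_0-e(B)-\mu-1}.$$
By (14), it suffices to prove, with $d\triangleq d(B,B')$, that
$$e(B)-e_0\ge\mu'-d .$$
If $\mu\ne\mu'$, then $d\ge\mu'$ and this is immediate.

Let $\mu=\mu'$, so that $d<\mu$. The sets $B\cap[1:d]$ and $B'\cap[1:d]$ are distinct and have a common size $q$. Hence $1\le q\le d-1$ and $q<w$. Write $B=\{i_1<\dots<i_w\}$. For $l>q$ we have $i_l-l\ge i_{q+1}-(q+1)\ge d-q\ge1$. Therefore
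$$e(B)-e_0=\sum_{l=2}^w(i_l-l)\ge(w-1-q)+(\mu-w)\ge\mu-d .$$

*Condition (C3).* The variable $K^{e_0}T_{A_0}$ is $Ku$ plus a noise of variance $\asymp1$. Using (13),
$$I(X;Y_{A_0}|P)\le I(X;T_{A_0}|P)+I(X;Y_{A_0}|T_{A_0})\lesssim1.$$

*The pairwise gain.* For $B\in\mathbb F$ and large $K$, (12) gives $\operatorname{Var}(u|T_B)\ge1/(1+s_B^2)\ge1/2$. By (13), $\operatorname{sd}(u|Y_B)\ge1/2$.

On the other hand, $\operatorname{sd}(u|Y_{A_0})\lesssim1/K$. For $|A|=w+1$, let $S\triangleq A\setminus\{\max A\}$, so that $e(A)=e(S)+\max A$. Then $T_S-(r_S-r_0)T_A$ estimates $\kappa u$ with an error of standard deviation
$$O\big(K^{-e(S)}+K^{\max A-e(A)}\big)=O(K^{-e_0}).$$
Thus $\operatorname{sd}(u|Y_A)\lesssim1/K$ for every $A\in\mathbb A$, and (7) gives $\Gamma\ge\log K-O(1)$. Lemma 2 now proves the converse of Theorem 1.

## VI. Conclusion

At low distortion, the reduction of an access structure to its worst pair fails in dimension two as soon as there are three users. Theorems 1–3 give the exact worst-case loss in secrecy gain, up to additive constants. The storage rate, in contrast, stays within $k/2$ bits of what the least informed authorized set needs.

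These results do not give the region of each individual vector source. Our examples use observation vectors that vary with $K$, and distortions outside (1) are not covered.

## Appendix A: The Masking Scheme

We first show that a randomized description of a block can be turned into deterministic codes.

**Lemma 3.** *Let $\mathbb A'$ be a nonempty family of subsets of $\mathcal L$. Let a channel produce a random vector $W$ from $X^b$, with $I(X^b;W)<\infty$. Suppose that each $A\in\mathbb A'$ can estimate $X^b$ from $(W,Y_A^b)$ with mean square error less than $bkD$. Then deterministic codes meet the distortion constraints of $\mathbb A'$ with rate $\frac1b\max_{A\in\mathbb A'}I(X^b;W|Y_A^b)$ and with leakage at most $\frac1bI(X^b;W,Y_S^b)$ to each $S\subseteq\mathcal L$, up to an arbitrarily small excess.*

*Proof.* By martingale convergence, we may replace $W$ by a fine finite quantization and keep the errors below $bkD$. This does not increase the information terms. We may also clip the estimators so that they are bounded.

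The strong functional representation lemma [13, Theorem 1] states the following. The output of a channel with mutual information $I<\infty$ can be written as a function of the input and an independent variable $Q$, with entropy given $Q$ at most $I+\log(I+1)+4$.

Apply it to $m$ independent blocks, with $Q$ independent of the source and the side information. For each $S$,
$$H(W^m|Y_S^{bm},Q)=H(W^m|Q)-I(W^m,Q;Y_S^{bm})\le mI(X^b;W|Y_S^b)+O(\log m).$$
These entropies and the distortions are finitely many averages over $Q$. By the law of large numbers, a fixed finite list of values of $Q$, used on consecutive blocks, approximates all of them.

We thus obtain a finite-valued deterministic function $V$ of a longer block. Apply Slepian–Wolf binning [14, Ch. 10] to i.i.d. copies of $V$. At any rate above the largest entropy of $V$ given a decoder's side information, one binning serves all decoders with vanishing error probability. Since the estimators are bounded, decoding errors add vanishing distortion.

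The bin index is a function of the copies of $V$. So, beyond its own side information, $S$ learns at most the entropy of $V$ given that side information. ∎

**Lemma 4.** *Let $\mathbb A'\neq\emptyset$ and $\mathbb F$ be families of subsets of $\mathcal L$, and let $\rho\ge0$ satisfy*
$$|\mathbb T|\rho\le\varphi_A(\mathbb T)\qquad\text{for all }A\in\mathbb A',\ \mathbb T\subseteq\mathbb F.\tag{15}$$
*Then, up to an arbitrarily small excess, there are codes of rate $R_0-\min_{A\in\mathbb A'}I(X;Y_A)+k/2$ that meet the distortion constraints of $\mathbb A'$ and whose leakage to each $S\subseteq\mathcal L$ is at most*
$$R_0+k+\min_{\mathbb T\subseteq\mathbb F}\big(\varphi_S(\mathbb T)-|\mathbb T|\rho\big).\tag{16}$$
*In particular, the leakage to each $B\in\mathbb F$ is at most $R_0-\rho+3k/2$.*

*Proof.* By continuity, assume that (15) is strict for nonempty $\mathbb T$.

*Encoding.* For each $B\in\mathbb F$, draw $\lceil2^{b\rho}\rceil$ codewords $c_B(\cdot)$ of length $b$ with i.i.d. $\mathcal N(0,2\Sigma_B)$ symbols. Draw also a uniform index $J_B$. Let $\mathcal C$ collect the codebooks and $J$ the indices. Let $E^b$ be i.i.d. $\mathcal N(0,D\mathbf I)$. All these draws are independent. Set
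$$U\triangleq X^b+E^b+\sum_{B\in\mathbb F}c_B(J_B),\qquad W\triangleq(U,\mathcal C).$$

*Decoding.* The set $A$ subtracts $\mathbb E[X^b|Y_A^b]$ from $U$. What remains is the output of a Gaussian multiple-access channel with noise covariance $\Sigma_A+D\mathbf I\preceq2\Sigma_A$.

Random codes for this channel have vanishing error probability if the sum rate of each nonempty set of senders is below its mutual information with the output given the other inputs [14, Chs. 4 and 9]. For $\mathbb T$, this information is at least $\varphi_A(\mathbb T)$. So $A$ recovers $J$, and hence $X^b+E^b$, with probability tending to one.

It then forms the linear minimum mean square error estimate, whose error per coordinate is a constant below $D$. It projects this estimate onto the centered ball of squared radius $2b\operatorname{tr}\Sigma_\emptyset$. The projection does not increase the error when $X^b$ lies in the ball. The event that $X^b$ lies outside or that decoding fails contributes $o(b)$ by the Cauchy–Schwarz inequality. Thus Lemma 3 applies for large $b$.

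*Rate.* For every $S$, (1) gives
$$\tfrac1bI(X^b;U|Y_S^b,\mathcal C,J)=\tfrac12\log\det(\mathbf I+\Sigma_S/D)\le R_0-I(X;Y_S)+k/2.\tag{17}$$
Since $(\mathcal C,J)$ is independent of the source and the side information, this also bounds $\frac1bI(X^b;W|Y_S^b)$.

*Leakage.* Fix $\mathbb T$. Let $\Omega$ consist of $Y_S^b$, $\mathcal C$ and the indices outside $\mathbb T$. Then
$$I(X^b;W|Y_S^b)\le I(X^b;U|\Omega)=I(X^b;U|J_{\mathbb T},\Omega)+I(J_{\mathbb T};U|\Omega)-I(J_{\mathbb T};U|X^b,\Omega).$$
The first term is bounded by (17). By the maximum entropy bound, the second is at most
$$\tfrac b2\log\det\Big(\mathbf I+2\Sigma_S^{-1}\sum_{B\in\mathbb T}\Sigma_B\Big)\le b\big(\varphi_S(\mathbb T)+k/2\big).$$
The third is at least $b|\mathbb T|\rho-o(b)$ by Fano's inequality, since anyone who knows $X^b$ can simulate a decoder in $\mathbb A'$. Adding $bI(X;Y_S)$ gives (16). The last claim is the case $S=B$, $\mathbb T=\{B\}$. ∎

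## Appendix B: Achievability Proofs of Theorems 1–3

We use Lemma 4 with $\mathbb A'=\mathbb A$, so the rate is $R_1+k/2$. If $\Gamma\le k$, the choice $\mathbb F=\emptyset$ already gives (2). Assume from now on that $\Gamma>k$. By (6),
$$\varphi_A(\mathbb T)\ge\Gamma\qquad\text{for }A\in\mathbb A,\ \emptyset\ne\mathbb T\subseteq\mathbb B^*.\tag{18}$$
It suffices to bound the leakage to the sets in $\mathbb B^*$.

### A. Correlated Noises

Let $\lambda=\binom L{\lfloor L/2\rfloor}-1\ge2$ and $\rho=\Gamma/\lambda$. If $|\mathbb B^*|\le\lambda$, then (18) gives (15) for $\mathbb F=\mathbb B^*$, and (2) follows.

Otherwise, we use Sperner's theorem [15]: an antichain of subsets of $\mathcal L$ has at most $\lambda+1$ members, with equality only for a full middle level. Hence $\mathbb B^*$ is such a level, and every authorized set contains a member of it. There are two cases.

*Case 1: some $B\in\mathbb B^*$ has $\varphi_B(\mathbb B^*\setminus\{B\})\le\Gamma/2$.* Take $\mathbb F=\mathbb B^*\setminus\{B\}$, which satisfies (15) by (18). Lemma 4 handles the members of $\mathbb F$. By (16) with $\mathbb T=\mathbb F$, the leakage to $B$ is at most
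$$R_0+k-\Gamma/2\le R_0+k-\Gamma/\lambda.$$

*Case 2: there is no such $B$.* Take $\mathbb F=\mathbb B^*$. By (18), only $\mathbb T=\mathbb B^*$ remains to be checked in (15). Given $A\in\mathbb A$, choose $B\in\mathbb B^*$ with $B\subset A$. By (6),
$$\varphi_A(\mathbb B^*)\ge\varphi_B(\mathbb B^*\setminus\{B\})+\frac12\log\frac{\det\Sigma_B}{\det\Sigma_A}\ge\frac\Gamma2+\Gamma\ge(\lambda+1)\rho .$$

This completes the proof of Theorem 1. ∎

### B. Independent Noises

If $B\in\mathbb B^*$ and $i\notin B$, then $B\cup\{i\}$ is authorized. So (6) gives
$$1+h_i^\intercal\Sigma_Bh_i=\operatorname{Var}(Y_i|Y_B)\ge2^{2\Gamma}>4k.\tag{19}$$
For $i\in B$, we have $h_i^\intercal\Sigma_Bh_i\le1$.

**Lemma 5.** *For independent noises and $\Gamma>k$, a set $S\subseteq\mathcal L$ contains at most $\max_{j<k}\binom{|S|}{j}$ members of $\mathbb B^*$.*

*Proof.* For $B\in\mathbb B^*$, let $m$ be the minimum of $k-1$ and the rank of $(h_i)_{i\in B}$. Choose an $m$-set $C(B)\subseteq B$ whose vectors span the largest $m$-dimensional volume.

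For $j\in B$, write the orthogonal projection of $h_j$ onto their span as $\sum_{c\in C(B)}\alpha_{jc}h_c$. Replacing $h_c$ by $h_j$ multiplies the volume by at least $|\alpha_{jc}|$. Hence $|\alpha_{jc}|\le1$.

Suppose that $C(B)\subseteq C(B')$ for distinct $B,B'\in\mathbb B^*$.

- If the vectors of $B$ have rank below $k$, pick $j\in B\setminus B'$. Then $h_j=\sum_c\alpha_{jc}h_c$.
- Otherwise $C(B)=C(B')$ has size $k-1$. With $\omega$ a unit normal to its span, write $h_j=\sum_c\alpha_{jc}h_c+\beta_j\omega$ for $j\in B\cup B'$. Let $i$ maximize $|\beta_i|$, so that $\beta_i\ne0$. By symmetry, assume $i\in B'$. Pick $j\in B\setminus B'$ and let $\theta\triangleq\beta_j/\beta_i$. Then
$$h_j=\theta h_i+\sum_c(\alpha_{jc}-\theta\alpha_{ic})h_c.$$

In both cases, $h_j$ is a combination of the vectors of $B'$ whose squared coefficients sum to at most $1+4(k-1)$. Thus $\operatorname{Var}(Y_j|Y_{B'})\le4k-2$, which contradicts (19).

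So the sets $C(B)$ are distinct, have size below $k$, and form an antichain. The LYM inequality [16], $\sum_C\binom{|S|}{|C|}^{-1}\le1$ for an antichain in $S$, finishes the proof. ∎

**Lemma 6.** *For independent noises and $\Gamma>k$, let $A\in\mathbb A$ and $B,B'\in\mathbb B^*$ satisfy $A\cap B\ne A\cap B'$. Then $\varphi_A(\{B,B'\})\ge2\Gamma-1/2$.*

*Proof.* By symmetry, let $i\in(A\cap B)\setminus B'$. Pick $j\in A\setminus B$, and let $H$ have rows $h_i^\intercal$ and $h_j^\intercal$. Set $\Phi\triangleq H\Sigma_BH^\intercal$ and $\Phi'\triangleq H\Sigma_{B'}H^\intercal$. Since $\Sigma_A^{-1}\succeq H^\intercal H$,
$$2^{2\varphi_A(\{B,B'\})}\ge\det(\mathbf I+\Phi+\Phi').$$
This determinant is the product of the $(1,1)$ entry and its Schur complement. By (19), the entry is at least $1+\Phi'_{11}\ge2^{2\Gamma}$. Schur complements are monotone in the order $\preceq$, so the complement is at least
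$$\frac{\det(\mathbf I+\Phi)}{1+\Phi_{11}}\ge\frac{1+\Phi_{22}}2\ge2^{2\Gamma-1}.\qquad∎$$

Now take $\mathbb F=\mathbb B^*$ and $\rho=(\Gamma-1/4)/\lambda$. By (18) and Lemma 6, condition (15) follows from two counts:

1. $|\mathbb B^*|\le2\lambda$.
2. For each $A\in\mathbb A$, at most $\lambda$ members of $\mathbb B^*$ have any given intersection with $A$.

Given these, the leakage is at most $R_0-\rho+3k/2\le R_0-\Gamma/\lambda+2k$, which is (2).

*The counts for Theorem 2.* Lemma 5 and Pascal's rule give $|\mathbb B^*|\le\max_{j<k}\binom Lj\le2\lambda$. Unauthorized sets with the same intersection with $A$ all avoid some user $i\in A$. Lemma 5 with $S=\mathcal L\setminus\{i\}$ gives the second count.

*The counts for Theorem 3.* Here $\mathbb B^*$ consists of all $(t-1)$-sets. A uniformly chosen one meets a fixed $t$-set with probability at most $t(t-1)/L\le1/2$. Hence $|\mathbb B^*|\le2\binom{L-t}{t-1}$.

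Sets with the same intersection with $A$ agree on a $t$-subset of $A$. Their number is therefore at most $\max_{j<t}\binom{L-t}{j}$, which equals $\binom{L-t}{t-1}$ because $L-t\ge2t-3$.

This completes the proofs of Theorems 2 and 3. ∎
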